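\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{d}_{\mathsf{KL}}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrK}{\mathscr{K}}
\newcommand{\scrU}{\mathscr{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

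\title{Jordan blocks, context, and model size:\\ How many bits must a stable predictor store?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a model store about a non-ergodic process to keep its per-token loss bounded over a horizon $T$? For linear predictors of marginally stable systems in dimension $n$, Ziemann, Matni and Pappas found a threshold of at most $n^2$ real parameters. We count bits instead, and allow predictors that are nonlinear, non-Gaussian and time-varying. Suppose the system is known up to a change of basis, has its spectrum on the unit circle and has one Jordan block per eigenvalue. We find the exact threshold for models that read the current state. It ranges from $\frac12n(n-1)\log_2T$ bits for simple eigenvalues to $\frac12n(n-1)^2\log_2T$ bits for a single Jordan block. This cubic growth is extremal: no bounded family of non-explosive systems has a threshold above $\frac12n^3\log_2T$. For a Jordan block at $1$ we also determine the joint scaling law in size and context, up to one token of context. With $\beta\log_2T$ bits and context $h$, the optimal per-token divergence is $([n(n-2h)-\sqrt{2n\beta}]_++O(n))\log T$. Finally, a model that stores nothing about the basis can be stable if and only if $h\ge\lceil n/2\rceil+1$.
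\end{abstract}

\section{Introduction}

Some capabilities of language models appear only beyond a critical model size \citep{wei}. \citet{zmp} proposed non-ergodicity as a mechanism for this. If the state of a linear system keeps growing, so does the effect of any modelling error, and a class that is too small has unbounded per-token loss. For linear predictors they give thresholds in terms of $d_\star^2$, the sum of the squared multiplicities of the eigenvalues on or outside the unit circle. They also suggest that a large Jordan block makes the task much harder.

As a count of real parameters, their bound has little room to grow, since $n^2$ numbers describe any system matrix in dimension $n$. That count is also insensitive to Jordan structure: a single Jordan block and a matrix with distinct eigenvalues both have similarity classes of dimension $n^2-n$. Moreover, it cannot extend to arbitrary nonlinear models, which can pack a whole matrix into one real number. We therefore measure size in bits.

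A task is the law $\sfP_A$ of a trajectory $X_{1:T}$ of
\begin{equation}
X_{t+1}=AX_t+W_{t+1},\qquad W_t\sim\sfN(0,I_n)\text{ independent},\qquad X_t=0\text{ for }t\le0.
\end{equation}
A hypothesis $\sfQ$ with context $h$ is any sequence of Markov kernels $\sfQ_t$ generating $X_{t+1}$ from the window $Z_t=X_{t-h+1:t}$. By the chain rule,
\begin{equation}\label{eq:chain}
\KL(\sfP_A\|\sfQ)=\sum_{t=0}^{T-1}\E\,\KL\big(\sfN(AX_t,I)\,\|\,\sfQ_t(\cdot\mid Z_t)\big).
\end{equation}
An architecture whose weights occupy $\beta\log_2T$ bits represents at most $T^\beta$ hypotheses. For a family $\scrA$ of system matrices, the best risk at this size is
\begin{equation}
\ell_T(\beta,h)\triangleq\inf_{|\scrF|\le T^\beta}\ \sup_{A\in\scrA}\ \min_{\sfQ\in\scrF}\ T^{-1}\KL(\sfP_A\|\sfQ),
\end{equation}
where $\scrF$ ranges over classes of hypotheses with context $h$. Thus the architecture is chosen first, the task second and the weights last, as in the proof of Theorem 3.1 of \citet{zmp}. Our question is the following.

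\begin{quote}
\textbf{Q:} \textit{For which sizes $\beta$ and contexts $h$ does $\ell_T(\beta,h)$ stay bounded as $T\to\infty$, and how large is it otherwise?}
\end{quote}

We work with the divergence itself and make no reduction to Gaussian models or to square loss. A lower bound on $\ell_T$ therefore applies to every architecture with context $h$, every training procedure and every fixed invertible tokenization.

Related lower bounds either restrict the architecture or concern another resource. \citet{ranmilo} show that filter-based predictors need a number of filters linear in the number of unstable modes, and \citet{cole} give a lower bound for single-layer transformers. \citet{sharan} and \citet{park} study the cost of a short context when the process is known, while \citet{butera} point out that an unknown process calls for a longer one. \citet{feng} count the bits of recurrent state for a known hidden Markov source. The closest precedent for our dependence on multiplicities is in statistics. Repeated unit roots inflate the information matrix \citep{chan}, and \citet{ploberger} extend the bound of \citet{rissanen} to trending data through its determinant. That work concerns the cumulative cost of estimation from the full history, whereas we ask what a model with a short context must already know.

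\section{Contribution}

We first describe the results informally.

\begin{theorem*}[Informal version of Theorem~\ref{thm:markov}]
Suppose $A$ is known up to a change of basis, with spectrum on the unit circle and one Jordan block per eigenvalue, the largest of size $m$. With context one, the risk is bounded above the size $\beta_\star=\frac n2(d_\star^2-2m+1)$ and of order $\log T$ below it.
\end{theorem*}

The quantity $d_\star^2$ thus governs all predictors, but with an extra factor of order $n$. For instance, if each weight has $\log_2T$ bits, a single Jordan block needs at least $n(n-1)^2/2$ weights. Proposition~\ref{prop:all} shows that, to leading order in $n$, no bounded non-explosive family is harder.

\begin{theorem*}[Informal version of Theorems~\ref{thm:law} and~\ref{thm:context}]
For a Jordan block at $1$ in an unknown basis, with context $h=\alpha n$ and size $\beta=bn^3/2>0$, the optimal risk is
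\[
\big(n^2[1-2\alpha-\sqrt b\,]_++O(n)\big)\log T .
\]
A single hypothesis can be stable for all bases at once exactly when $h\ge\lceil n/2\rceil+1$.
\end{theorem*}

The standard basis-free predictor for this task is $n$-fold differencing (see, e.g., \citealp{pai}), which reads $n$ tokens. A nonlinear model needs only about half as many.

\begin{remark}
Theorem 4.1 of \citet{zmp} asserts that a noisily observed random walk needs a filter length growing with $T$. We do not use this statement. For the normalized risk it cannot hold as written, because repeating the last observation gives an error of bounded variance. Theorem~\ref{thm:context} shows that a context threshold does appear once the basis is unknown.
\end{remark}

\section{Emergence for Arbitrary Markov Models}

We use the task family from the second part of Theorem 3.1 of \citet{zmp}, in which the adversary changes the basis.

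\begin{assumption}\label{ass:tasks}
The dimension is $n\ge2$. Every eigenvalue $\lambda$ of $A_\star\in\R^{n\times n}$ has modulus one and exactly one Jordan block, of size $m_\lambda$. The tasks are $\scrA=\{UA_\star U^{-1}:U\in\scrK\}$, where $\scrK$ is a compact set of invertible matrices with nonempty interior.
\end{assumption}

Let $d_\star^2=\sum_\lambda m_\lambda^2$, summed over the distinct complex eigenvalues, and let $m=\max_\lambda m_\lambda$. We may take $A_\star$ to be its real Jordan form $J$, and we write $A_U=UJU^{-1}$. Let $D$ be the diagonal matrix with entry $T^{m_\lambda-i+1/2}$ at the $i$th coordinate of the block of $\lambda$, or at the $i$th pair of coordinates if $\lambda$ is not real. Then
\begin{equation}\label{eq:D}
\det D=T^{d_\star^2/2},\qquad\|D\|=T^{m-1/2},\qquad\|D^{-1}\|=T^{-1/2}.
\end{equation}
Under the task $A_U$ write $X_t=UDg_t$ and $\Sigma_t(U)=\Cov(g_t)$. By Lemma~\ref{lem:cov}, $\Sigma_t(U)$ is comparable to $I$ when $t$ is of order $T$. Throughout, $T$ is large and norms are Euclidean or operator norms. Constants $c,C>0$ are uniform over tasks and may depend on any fixed quantity, but never on $T$.

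\begin{theorem}\label{thm:markov}
Let Assumption~\ref{ass:tasks} hold and put $\beta_\star=\frac n2(d_\star^2-2m+1)$.
\begin{enumerate}
\item If $0\le\beta<\beta_\star$, then $\ell_T(\beta,1)\asymp\log T$.
\item If $\beta>\beta_\star$, then $\ell_T(\beta,1)=O(1)$.
\item If only linear hypotheses $\sfQ_t(\cdot\mid x)=\sfN(Bx,I)$ are allowed, the threshold is $\beta_{\rm lin}=\frac{n-1}2d_\star^2$. The risk is bounded above it and grows at least as a power of $T$ below it.
\end{enumerate}
\end{theorem}

For simple eigenvalues both thresholds equal $n(n-1)/2$, which is $\frac12\log_2T$ bits per real parameter. In every other case $\beta_\star<\beta_{\rm lin}$, so nonlinear models are strictly smaller even though the data are linear and Gaussian. The reason is that $X_t$ lies in a thin ellipsoid and so carries information about the basis. The theorem says that a model can save exactly the information in one state.

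All our lower bounds for general models come from probing the model on artificial inputs. Let $A$ be drawn from a prior on $\scrA$. A random pair $(Z,Y)$ is a \emph{$\kappa$-admissible probe at time $t$} if the law of $(A,Z,Y)$ is at most $\kappa$ times the law of $(A,Z_t,X_{t+1})$. Different probes may depend on each other arbitrarily. We write $\sfH$ for entropy, discrete or differential, and $\sfI$ for mutual information.

\begin{proposition}\label{prop:probe}
Suppose that $\sup_{A\in\scrA}\min_{\sfQ\in\scrF}T^{-1}\KL(\sfP_A\|\sfQ)\le\rho$. Fix a prior and $\e\in(0,\frac12)$. There is a time $t\in[\e T,T)$ with the following property. Let $(Z^k,Y^k)$ be finitely many $\kappa$-admissible probes at time $t$. Let $G_k$ be random variables such that $G_k$ determines $Z^k$, $G_{k+1}$ determines $(G_k,Y^k)$, and $\sfH(Y^k\mid G_k)$ is finite. Then
\begin{equation}
\log|\scrF|\ge\sum_k\Big[\sfH(Y^k\mid G_k)-\kappa\Big(\frac{\rho}{1-2\e}+C\Big)\Big]_+ .
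\end{equation}
\end{proposition}

\begin{proof}
Let $\theta\in\scrF$ be the first best hypothesis for $A$. The terms of \eqref{eq:chain} are nonnegative, so for some $t\in[\e T,T)$ the $t$th term has prior mean $\bar\rho\le\rho/(1-2\e)$. Let $p\le1$ be the true conditional density at that time, and let $q$ be the density of the absolutely continuous part of the kernel of $\theta$. Under the true law $\E[\log(q/p)]_+\le\E(q/p)\le1$, so $\E[\log(p/q)]_+\le\bar\rho+1$. Gibbs' inequality and admissibility give
\[
\sfH(Y^k\mid G_k,\theta)\le\E_{\rm probe}\log\frac1q\le\kappa\,\E_{\rm true}\Big(\big[\log\tfrac pq\big]_++\log\tfrac1p\Big)\le\kappa(\bar\rho+C).
\]
Hence the $k$th summand is at most $\sfI(\theta;Y^k\mid G_k)=\sfH(\theta\mid G_k)-\sfH(\theta\mid G_k,Y^k)$. Since $G_{k+1}$ determines $(G_k,Y^k)$, these differences sum to at most $\sfH(\theta)\le\log|\scrF|$.
\end{proof}

The telescoping is in the spirit of \citet{sharan}. The work lies in choosing the probes, since a fresh typical state reveals information about $A$ that the model need not store. We therefore hide all probes behind the same random state, adapting the self-correction of linear functions of \citet{blr}. The matching construction uses the random binning of \citet{slepian}.

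\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $\scrU$ be a cube around a matrix $U_0$ as in Lemma~\ref{lem:patch}. Its elements share their first row, so it has dimension $n(n-1)$. For the lower bounds we choose $\scrU\subset\scrK$. For the upper bounds it suffices to treat one cube, since finitely many of them cover $\scrA$.

\emph{Step 1: recovering $U$ from an oracle.} Let $A=A_U$ with $U\in\scrU$. Suppose an oracle answers a query $v$ with $Av$, up to an error of norm at most $\sqrt n$. We show that $n(2m-1)$ adaptive queries, all satisfying
\begin{equation}\label{eq:small}
\|D^{-1}U^{-1}v\|\le C,
\end{equation}
produce a matrix $V\in\scrU$ with $\|(U-V)D\|\le C$.

Let $D_\tau$ be $D$ with its entries capped at $T^{\tau/2}$, so that $D_0=I$, $D_1=\sqrt T I$ and $D_{2m-1}=D$. Put $V_0=U_0$. In round $\tau=1,\dots,2m-1$, query the columns of $V_{\tau-1}D_\tau$. Then let $V_\tau$ be the lexicographically first element of $\scrU$ consistent with all answers so far. It exists because $U$ is consistent.

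We claim that $\|(U-V_\tau)D_\tau\|\le C$, which is clear for $\tau=0$. If it holds for $\tau-1$, then $E=(V_{\tau-1}-U)D_\tau$ has norm at most $C\sqrt T$. The queries of round $\tau$ are the columns of $UD_\tau+E$, so \eqref{eq:D} gives \eqref{eq:small}. Put $B=A_{V_\tau}$. Consistency with the first round gives $\|B-A\|\le C/\sqrt T$. Together with consistency in round $\tau$, this yields
\[
\|(B-A)UD_\tau\|\le\|(B-A)V_{\tau-1}D_\tau\|+\|B-A\|\,\|E\|\le C .
\]
Lemma~\ref{lem:patch}(iii) completes the induction.

\emph{Step 2: the lower bound.} Let $\scrF$ have risk $\rho$. Draw $U$ uniformly from $\scrU$ and take $t$ from Proposition~\ref{prop:probe} with $\e=1/4$. Let $X=UDg$, where $g\sim\sfN(0,c_0I)$ is independent of $U$ and $2c_0I\preceq\Sigma_t(U)$ on $\scrU$. Let $\xi_0,\xi_1,\dots$ be further independent vectors, uniform on $[-\frac12,\frac12]^n$. With $v_0=0$, define
\[
Z^k=X+v_k,\qquad Y^k=AZ^k+\xi_k,\qquad G_k=(X,Y^0,\dots,Y^{k-1}),
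\]
where $v_1,v_2,\dots$ are the queries of Step 1 and the oracle's answers are $Y^k-Y^0=Av_k+\xi_k-\xi_0$.

The answers do not involve $g$, so $v_k$ is a function of $(U,\xi_0,\dots,\xi_{k-1})$. Given these variables, $D^{-1}U^{-1}Z^k\sim\sfN(w,c_0I)$ with $\|w\|\le C$ by \eqref{eq:small}. The density of this law with respect to $\sfN(0,\Sigma_t(U))$ is at most $C\exp(\|w\|^2/2c_0)$. The law of $\xi_k$ has bounded density with respect to $\sfN(0,I)$. Hence every probe is $C$-admissible.

Since $\sfH(Y^k\mid G_k,U)=\sfH(\xi_k)=0$, the chain rule gives, with $Y=(Y^k)_k$,
\[
\sum_k\sfH(Y^k\mid G_k)=\sfI(U;X,Y)-\sfI(U;X).
\]
By Step 1, $Y$ confines $U$ to a set of volume at most $C(\det D)^{-(n-1)}$. Thus $\sfI(U;X,Y)\ge(n-1)\log\det D-C$. On the other hand, $\E\|X\|^2\le C\|D\|^2$ gives
\[
\sfI(U;X)=\sfH(X)-\sfH(X\mid U)\le n\log\|D\|-\log\det D+C .
\]
The difference is at least $n\log(\det D/\|D\|)-C=\beta_\star\log T-C$. Proposition~\ref{prop:probe} now yields
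\begin{equation}
\log|\scrF|\ge\beta_\star\log T-C(1+\rho).
\end{equation}
The single hypothesis $\sfN(0,T^{2n}I)$ has risk $O(\log T)$, so the first part follows.

\emph{Step 3: the upper bound.} Partition $\scrU$ into congruent boxes whose sides in column $i$ are of order $1/D_{ii}$. There are $O((\det D)^{n-1})$ boxes. If $U$ and $V$ lie in the same box, then $\|(U-V)D\|\le C$, and so
\begin{equation}\label{eq:box}
\|D^{-1}V^{-1}UD\|\le2,\qquad\E_{A_U}\|(A_V-A_U)X_t\|^2\le C\quad(t\le T).
\end{equation}
The first bound uses \eqref{eq:D}. The second uses Lemmas~\ref{lem:patch}(ii) and~\ref{lem:cov}.

Take the polylogarithmic factor $\Lambda$ from Lemma~\ref{lem:cov} for the polynomial $g\mapsto g_i$, where $D_{ii}=\|D\|$. Say that a box center $V$ \emph{fits} $x\in\mathbb Z^n$ if
\[
\|D^{-1}V^{-1}x\|\le\Lambda^2\qquad\text{and}\qquad\|x\|\ge\|D\|/\Lambda^2 .
\]
For $t\ge T/\log T$, that lemma and \eqref{eq:box} show that the center of the true box fits $\lfloor X_t\rfloor$ with probability $1-O(1/\log T)$.

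We count the centers that fit a given $x$. Let $V$ be one of them, let $U$ range over its box, and let $\Gamma$ range over a fixed small neighborhood of $I$ among the polynomials in $J$. By Lemma~\ref{lem:patch}(iv), the matrices $M=(U\Gamma)^{-1}$ fill a set of volume at least $c(\det D)^{-(n-1)}$, and different boxes give disjoint sets. Since $\Gamma^{-1}$ is a polynomial in $J$ with bounded coefficients, $\|D^{-1}\Gamma^{-1}D\|\le C$. With \eqref{eq:box} this gives $\|D^{-1}Mx\|\le C\Lambda^2$. Row $i$ of the bounded matrix $M$ therefore lies in a slab of width $C\Lambda^2D_{ii}/\|x\|$. Comparing volumes, the number of centers that fit $x$ is at most
\[
C\Lambda^{4n}(\det D/\|D\|)^n=T^{\beta_\star+o(1)} .
\]

Let $3\e=\beta-\beta_\star$, and color the centers independently and uniformly with $\lceil T^{\beta_\star+2\e}\rceil$ colors. For a given $x$ and a given color, the probability that at least $k$ centers of that color fit $x$ is at most $T^{-\e k}$. Only polynomially many $x$ are fitted at all. For a large constant $k$, a union bound gives a coloring in which this never happens.

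Each color defines a hypothesis. It lists the predictions $A_VX_t$ over the centers $V$ of that color that fit $\lfloor X_t\rfloor$, and mixes them as in Lemma~\ref{lem:list} with $s=0$. By \eqref{eq:box}, the color of the true box has bounded risk. This proves the second part.

\emph{Step 4: linear hypotheses.} By \eqref{eq:box}, the $O(T^{\beta_{\rm lin}})$ centers give a stable linear class. Conversely, suppose a linear class has risk $\rho\le\sqrt T$. If $B$ is the best hypothesis for $A_U$, Lemma~\ref{lem:cov} gives $\|(B-A_U)UD\|\le C\sqrt\rho$, and in particular $\|B-A_U\|=o(1)$. By Lemma~\ref{lem:patch}(iii), the matrices $U$ for which a given $B$ is best have volume at most $(C\sqrt\rho)^{n(n-1)}T^{-\beta_{\rm lin}}$. These sets cover $\scrU$, so $\rho^{n(n-1)/2}\ge cT^{\beta_{\rm lin}-\beta}$.
\end{proof}

\section{A Scaling Law and the Role of the Context}

We next allow a longer context and ask for the size of the risk below the threshold. We treat the hardest Jordan structure.

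\begin{assumption}\label{ass:jordan}
Assumption~\ref{ass:tasks} holds with $A_\star=I+S$, where $Se_1=0$ and $Se_{i+1}=e_i$.
\end{assumption}

Now $D_{ii}=T^{n-i+1/2}$ and $SD=T^{-1}DS$. With $N=A_U-I$, it follows that
\begin{equation}\label{eq:shift}
N^jUDg=T^{-j}UDS^jg .
\end{equation}
For $j\le n$, let $K_j(g)=[g,Sg,\dots,S^{j-1}g]$ and let $\bar K_j(g)$ be its top $j\times j$ block. The polynomial $\det\bar K_j$ is nonzero, because $\bar K_j(e_j)$ is a permutation matrix. Finally, define
\[
\Psi(x)\triangleq\sum_{k\ge0}\big[x-k-\tfrac12\big]_+,\qquad\text{so that}\qquad\tfrac12\big[x-\tfrac12\big]_+^2\le\Psi(x)\le\tfrac12[x]_+^2,
\]
with equality on the right at integers.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass:jordan} hold, and fix $h\ge1$ and $\beta,s\ge0$.
\begin{enumerate}
\item If $\beta<n\Psi(n-2h-s)$, then $\liminf_{T\to\infty}\ell_T(\beta,h)/\log T>ns$.
\item If $\beta>n\Psi(n-2(h-1)-s)$, then $\ell_T(\beta,h)\le ns\log T+O(1)$.
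\end{enumerate}
In particular, for $\beta>0$ every limit point of $\ell_T(\beta,h)/\log T$ is within $2n$ of $[n(n-2h)-\sqrt{2n\beta}]_+$.
\end{theorem}

The two conditions differ only by one token of context. To see why $h$ enters with a factor of two, note that each token can be used twice. Differencing shrinks the state by a factor $T$, by \eqref{eq:shift}. The differences are also nearly parallel, so subtracting a multiple of one from the next removes the longest axis and gains another factor $T$. For a single hypothesis we can close the remaining gap.

\begin{theorem}\label{thm:context}
Let Assumption~\ref{ass:jordan} hold. If $h\ge\lceil n/2\rceil+1$, then $\ell_T(0,h)=O(1)$. If $h\le\lceil n/2\rceil$, then $\ell_T(\beta,h)\asymp\log T$ for every $\beta\in[0,\frac12)$.
\end{theorem}

Both upper bounds use a predictor related to minimal polynomial extrapolation and its modified form \citep{cabay,sidi}. Put $r=h-1$, and let $u_j=\Delta^jX_{t-r}$, where $\Delta$ is the forward difference. The context determines $u_0,\dots,u_r$ and $X_{t+1}-u_{r+1}$, so it suffices to predict $u_{r+1}$. Let $g=g_{t-r}$ and $\omega=\max_{t-r<i\le t+1}\|W_i\|$. For $j\le r$, the dynamics and \eqref{eq:shift} give
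\begin{equation}\label{eq:diff}
u_{j+1}=Nu_j+O(\omega),\qquad u_j=T^{-j}UDS^jg+O(\omega).
\end{equation}
Given $a\in[-1,1]^r$ and a stored matrix $\hat N$, define
\[
v=u_r-\sum_{j<r}a_ju_j,\qquad\hat u_{r+1}=\sum_{j<r}a_ju_{j+1}+\hat Nv .
\]
By \eqref{eq:diff}, the resulting prediction $f$ of $X_{t+1}$ satisfies
\begin{equation}\label{eq:err}
\|f-AX_t\|\le\|(\hat N-N)v\|+C\omega .
\end{equation}
Let $\mathcal E_t$ be the event of Lemma~\ref{lem:cov} for $g$ and the polynomial $\det\bar K_r$ (equal to $1$ if $r=0$), intersected with $\{\omega\le\log T\}$. Its probability is $1-O(1/\log T)$ for $t\ge T/\log T$.

\begin{proof}[Proof of Theorem~\ref{thm:context}]
The risk is nonincreasing in $h$, so only the two extreme contexts need to be considered.

First, let $r=h-1=\lceil n/2\rceil\le n-1$. Take $\hat N=0$, and let $a\in[-1,1]^r$ be the least-norm minimizer of $\|v\|$. On $\mathcal E_t$ there is a vector $b$ of norm at most $T^{o(1)}$ such that the first $r$ coordinates of $S^rg-\sum_{j<r}b_jS^jg$ vanish. The coefficients $T^{j-r}b_j$ are feasible, so \eqref{eq:diff} gives
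\[
\|v\|\le T^{-r+o(1)}D_{r+1,r+1}+C\omega=T^{n-2r-1/2+o(1)}+C\omega\le1+C\omega .
\]
By \eqref{eq:err} and Lemma~\ref{lem:list}, this one hypothesis has bounded risk on $\scrA$.

Second, let $h=\lceil n/2\rceil$. We construct a probe whose context hides the last coordinate of $g$. The prior is uniform on an $n^2$-dimensional cube in $\scrK$. Draw $V$ uniformly from the concentric cube of half the size, and independently draw $g$ uniformly from $e_h+[-\delta,\delta]^n$ for a small constant $\delta$. Let $\zeta\in[-\delta,\delta]$ be the last coordinate of $g$, put $g^0=g-\zeta e_n$, and define
\[
M=I-\zeta\,DK_h(e_n)\bar K_h(g)^{-1}\begin{bmatrix}I_h&0\end{bmatrix}D^{-1},\qquad U=VM .
\]
The nonzero entries of $M-I$ have row index at least $n-h+1\ge h$ and column index at most $h$. As the entries of $D$ decrease, $\|M-I\|\le C\delta$. Hence $U$ lies in the prior's cube, and $(U,g)$ has bounded support and a bounded joint density.

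Let $x=UDg$ and $A=A_U$, and let $\xi_1,\dots,\xi_h$ be independent and uniform on $[-\frac12,\frac12]^n$. Then
\[
Z=(x,Ax+\xi_1,\dots,A^{h-1}x+\xi_{h-1}),\qquad Y=A^hx+\xi_h
\]
is a $C$-admissible probe at any time $t\ge T/4$. By construction $UDK_h(g)=VDK_h(g^0)$. So by \eqref{eq:shift}, the variable $G=(V,g^0,\xi_1,\dots,\xi_{h-1})$ determines $N^jx$ for all $j<h$, and hence both $Z$ and $A^hx-N^hx$. Row $n-h$ of $M-I$ vanishes, and therefore
\[
e_{n-h}^\top V^{-1}N^hx=T^{-h}D_{n-h,n-h}\,\zeta=\sqrt T\,\zeta .
\]
Thus $(G,Y)$ determines $\zeta$ to within $C/\sqrt T$, while $G$ is independent of $\zeta$. It follows that $\sfH(Y\mid G)=\sfI(\zeta;Y\mid G)\ge\frac12\log T-C$. For a class of risk $\rho$, Proposition~\ref{prop:probe} gives $\log|\scrF|\ge\frac12\log T-C(1+\rho)$. The matching bound $O(\log T)$ is as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Lower bound.} We may assume $2h<n$. We use overlapping probes, so that each context reveals nothing new about $U$, and we make $\kappa$ close to one.

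Fix $\e\in(0,\frac12)$ and an interior point $U_0$ of $\scrK$. Draw $U$ uniformly from $U_0+[-\delta,\delta]^{n\times n}$, take $t$ from Proposition~\ref{prop:probe}, and put $t'=t-h+1$. Let $\Xi(U)\succ0$ be the covariance of $(X_{t'+j}-A_U^jX_{t'})_{j=1}^h$. It is continuous in $U$ and does not depend on $t'$. Independently of $U$ and of each other, draw
\[
g\sim\sfN\big(0,(1-\e)\Sigma_{t'}(U_0)\big),\qquad\eta^k=(\eta^k_1,\dots,\eta^k_h)\sim\sfN\big(0,(1-\e)\Xi(U_0)\big).
\]
For $0\le k<n-h$, with $A=A_U$ and $\eta^k_0=0$, define
\[
x_k=UD(I+\delta S)^kg,\qquad Z^k=(A^jx_k+\eta^k_j)_{j=0}^{h-1},\qquad Y^k=A^hx_k+\eta^k_h .
\]
By Lemma~\ref{lem:cov} we can choose $\delta=\delta(\e)$, uniformly over $t\ge\e T$, so that the covariance of $((I+\delta S)^kg,\eta^k)$ lies between $1-2\e$ and $1$ times $\Sigma_{t'}(U)\oplus\Xi(U)$. Comparing Gaussian densities, the probes are admissible with $\kappa=(1-2\e)^{-n(h+1)/2}$.

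Put $b_j=DS^jg$. Let $G_k$ consist of $g$, the vectors $Ub_0,\dots,Ub_{k+h-1}$, the noises $\eta^0,\dots,\eta^{k-1}$, and $\eta^k_1,\dots,\eta^k_{h-1}$. By \eqref{eq:shift}, $G_k$ determines $Z^k$, and
\[
Y^k=\delta^kT^{-h}Ub_{k+h}+\eta^k_h+(\text{a function of }G_k).
\]
So $G_{k+1}$ determines $(G_k,Y^k)$. Conditioning also on $\eta_h^k$ and writing $j=k+h$, we obtain
\begin{equation}\label{eq:ent}
\sfH(Y^k\mid G_k)\ge\sfH(Ub_j\mid g,Ub_0,\dots,Ub_{j-1})-nh\log T-C .
\end{equation}

The rows of $U$ are independent and uniform on cubes. In any orthonormal basis, the successive conditional entropies of the coordinates of a row sum to $n\log(2\delta)$, and each is at most $\log(2\delta\sqrt n)$. Each is therefore at least $-C$. For fixed $g$, apply this in a basis that begins with the Gram--Schmidt vectors of $b_0,\dots,b_j$. The entropy on the right of \eqref{eq:ent} is then at least $n\E\log d_j-C$, where $d_j$ is the distance from $b_j$ to the span of $b_0,\dots,b_{j-1}$. Keeping only the first $j+1$ coordinates,
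\[
d_j\ge T^{n-j-1/2}\,\sigma_{\min}(\bar K_{j+1}(g))\ge T^{n-j-1/2}\,\frac{|\det\bar K_{j+1}(g)|}{\|\bar K_{j+1}(g)\|^{j}} .
\]
The logarithm of the last fraction has expectation at least $-C$, by \eqref{eq:cw} and because the law of $g$ is at most $C\cdot\sfN(0,CI)$. Hence
\[
\sfH(Y^k\mid G_k)\ge n\big(n-2h-k-\tfrac12\big)\log T-C .
\]
Write $ns'=\liminf\ell_T(\beta,h)/\log T$. Apply Proposition~\ref{prop:probe} along a subsequence attaining this limit, divide by $\log T$, and then let $\e\to0$. This gives $\beta\ge n\Psi(n-2h-s')$. Since $\Psi$ is nondecreasing, $s'>s$.

\emph{Upper bound.} By Theorem~\ref{thm:context} we may assume that $r=h-1$ satisfies $2r\le n-1$. By compactness it suffices to treat $U$ near a fixed $U_0$, which we make upper triangular by an orthogonal change of coordinates. Then $U=LR$, with $L$ lower triangular and $R$ upper triangular, and with $L^{\pm1}$ and $R^{\pm1}$ bounded.

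Choose $a$ so that the first $r$ coordinates of $v$ vanish, and put $a=0$ unless this system has a unique solution and it lies in $[-1,1]^r$. Because $L$ is lower triangular, the system is equivalent to the vanishing of the first $r$ coordinates of $D^{-1}L^{-1}v$. We have $D^{-1}RD=\diag(R)+O(1/T)$ and $T^r/D_{ii}\le1/T$ for $i\le r$. So on $\mathcal E_t$, \eqref{eq:diff} shows that in the first $r$ coordinates
\[
T^jD^{-1}L^{-1}u_j=\diag(R)S^jg+O(T^{-1+o(1)}),\qquad j\le r .
\]
Since $\|\bar K_r(g)^{-1}\|\le T^{o(1)}$, there is a unique solution, and $|a_j|\le T^{j-r+o(1)}\le1$. Using \eqref{eq:diff} again,
\[
(L^{-1}v)_i=0\quad(i\le r),\qquad|(L^{-1}v)_i|\le T^{n-i+1/2-r+o(1)}+C\omega\quad(i>r).
\]
For small $\e>0$, let $\Omega$ be diagonal with $\Omega_{ii}=1$ for $i\le r$ and $\Omega_{ii}=T^{\e+[n-i+1/2-r-s]_+}$ for $i>r$. Then $\|\Omega^{-1}L^{-1}v\|\le C(T^s+\omega)$ and $\det\Omega\le T^{n\e+\Psi(n-2r-s)}$. Lemma~\ref{lem:cover} supplies $o(T^\beta)$ matrices, one of which satisfies $\|(\hat N-N)L\Omega\|\le C$. For this $\hat N$, the right side of \eqref{eq:err} is at most $C(T^s+\omega)$ on $\mathcal E_t$, and Lemma~\ref{lem:list} gives the second part. The last assertion follows from the bounds on $\Psi$.
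\end{proof}

Finally, we show that at short contexts no other non-explosive family gives a substantially better lower bound.

\begin{proposition}\label{prop:all}
Let $\scrA$ be any bounded set of $n\times n$ matrices of spectral radius at most one. If $s\ge0$ and $\beta>n\Psi(n-s)$, then $\ell_T(\beta,1)\le ns\log T+O(1)$. In particular, the risk is bounded for $\beta>n^3/2$.
\end{proposition}

\begin{proof}
Keep $D_{ii}=T^{n-i+1/2}$, and let $A=QRQ^\dagger$ be a complex Schur decomposition. For $k\le T$ and $j\ge i$, the entry $(R^k)_{ij}$ is $O(T^{j-i})$, because each product contributing to it has at most $j-i$ off-diagonal factors. So the $i$th coordinate of $Q^\dagger X_T$ has variance $O(D_{ii}^2)$, and $\Cov(X_T)\preceq CQD^2Q^\dagger$. Comparing eigenvalues, there is a real orthogonal $L$ with $\Cov(X_t)\preceq\Cov(X_T)\preceq CLD^2L^\top$ for all $t\le T$. Apply Lemma~\ref{lem:cover} with $\Omega_{ii}=\max(1,T^{-s}D_{ii})$, for which $\det\Omega=T^{\Psi(n-s)}$. One of the resulting matrices $\hat A$ satisfies $\E\|(\hat A-A)X_t\|^2\le CT^{2s}$. By \eqref{eq:gauss}, the hypothesis $\sfN(\hat Ax,T^{2s}I)$ has the stated risk.
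\end{proof}

\section{Discussion}

The emergence described by \citet{zmp} survives when every restriction on the form of the predictor is removed. Measured in bits, it is stronger than the parameter count suggests, and their intuition about Jordan blocks becomes exact: at context one, a single block costs $n-1$ times as much as $n$ simple eigenvalues. Theorem~\ref{thm:law} also shows how a threshold and a scaling law can coexist. The coefficient of $\log T$ falls gradually with size and context, and stability appears when it is exhausted.

The results have limits. They take $T\to\infty$ with $n$ and $h$ fixed, and so do not cover recurrent models with unbounded memory. The upper bounds with $\beta>0$ use random constructions and say nothing about training. A gap of one token remains in Theorem~\ref{thm:law}. At $h=1$ and $s=0$ it places the threshold between $n(n-2)^2/2$ and $n^3/2$, and Theorem~\ref{thm:markov} shows that neither end is exact.

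Several extensions are open. Step 1 of the proof of Theorem~\ref{thm:markov} uses that the state is large in every direction, so stable modes need a new idea. We also do not know the thresholds for several blocks at one eigenvalue, for explosive modes, or for a hidden state.

\begin{thebibliography}{99}\small
\bibitem[Blum et~al.(1993)]{blr} M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
\bibitem[Butera et~al.(2026)]{butera} L.~Butera, G.~De Felice, A.~Cini and C.~Alippi. Why do time series models need long context windows? arXiv:2606.01999, 2026.
\bibitem[Cabay and Jackson(1976)]{cabay} S.~Cabay and L.~W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. \emph{SIAM J. Numer. Anal.} 13, 1976.
\bibitem[Carbery and Wright(2001)]{carbery} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
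\bibitem[Chan and Wei(1988)]{chan} N.~H. Chan and C.~Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16, 1988.
\bibitem[Cole et~al.(2025)]{cole} F.~Cole, Y.~Zhao, Y.~Lu and T.~Zhang. In-context learning of linear dynamical systems with transformers: Approximation bounds and depth-separation. arXiv:2502.08136, 2025.
\bibitem[Feng and Meng(2026)]{feng} P.~Feng and C.~Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
\bibitem[Pai and Zheng(2026)]{pai} C.-F. Pai and Y.~Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.
\bibitem[Park and Tu(2026)]{park} S.~Park and S.~Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.
\bibitem[Ploberger and Phillips(2003)]{ploberger} W.~Ploberger and P.~C.~B. Phillips. Empirical limits for time series econometric models. \emph{Econometrica} 71, 2003.
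\bibitem[Ran-Milo et~al.(2026)]{ranmilo} Y.~Ran-Milo, A.~Assos and E.~Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.
\bibitem[Rissanen(1986)]{rissanen} J.~Rissanen. Stochastic complexity and modeling. \emph{Ann. Statist.} 14, 1986.
\bibitem[Sharan et~al.(2018)]{sharan} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem[Sidi et~al.(1986)]{sidi} A.~Sidi, W.~F. Ford and D.~A. Smith. Acceleration of convergence of vector sequences. \emph{SIAM J. Numer. Anal.} 23, 1986.
\bibitem[Slepian and Wolf(1973)]{slepian} D.~Slepian and J.~K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inform. Theory} 19, 1973.
\bibitem[Wei et~al.(2022)]{wei} J.~Wei et al. Emergent abilities of large language models. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem[Ziemann et~al.(2024)]{zmp} I.~Ziemann, N.~Matni and G.~J. Pappas. State space models, emergence, and ergodicity: How many parameters are needed for stable predictions? arXiv:2409.13421, 2024.
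\end{thebibliography}

\appendix
\section{Auxiliary Lemmata}

The first three lemmas are stated under Assumption~\ref{ass:tasks}. Orthogonal changes of the state coordinates preserve the noise law and the risk. Recall that $D_\tau$ is $D$ with its entries capped at $T^{\tau/2}$.

\begin{lemma}\label{lem:patch}
Let $U_0$ be invertible. After an orthogonal change of coordinates, the following hold for all small $\delta>0$. Let $\scrU$ be the set of matrices with the same first row as $U_0$ whose other entries are within $\delta$ of those of $U_0$, and let $U,V\in\scrU$.
\begin{enumerate}
\item[(i)] $\{A_U:U\in\scrU\}$ is a neighborhood of $A_{U_0}$ in its similarity class.
\item[(ii)] $\|(A_V-A_U)UD\|\le C\|(U-V)D\|$.
\item[(iii)] If $\|B-A_V\|\le\delta$, then $\|(U-V)D_\tau\|\le C\|(B-A_U)UD_\tau\|+C\|(B-A_V)VD_\tau\|$.
\item[(iv)] With $\Gamma$ ranging over the invertible real polynomials in $J$, the map $(U,\Gamma)\mapsto U\Gamma$ is a diffeomorphism onto its image, which has dimension $n^2$.
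\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal O(B)$ have rows $e_1^\top B^j$ for $0\le j<n$. The minimal polynomial of $A_{U_0}$ has degree $n$, so its transpose has a real cyclic vector, which we rotate to $e_1$. Then $\mathcal O(B)$ has a bounded inverse for $B$ near $A_{U_0}$.

If $A$ is near $A_{U_0}$ and similar to it, then $\mathcal O(A)A\mathcal O(A)^{-1}$ is a companion matrix that does not depend on $A$. Hence $U=\mathcal O(A)^{-1}\mathcal O(A_{U_0})U_0$ satisfies $A_U=A$. This matrix is continuous in $A$ and has the same first row as $U_0$, which proves (i).

The entries of $D_\tau$ are nonincreasing along each Jordan block and equal on each pair of coordinates, so $\|D_\tau^{-1}JD_\tau\|\le C$. Now (ii) follows from $(A_V-A_U)U=A_V(U-V)-(U-V)J$.

For (iii), the identity $B^jU-UJ^j=\sum_{i<j}B^{j-1-i}(B-A_U)UJ^i$ gives $\|(B^jU-UJ^j)D_\tau\|\le C\|(B-A_U)UD_\tau\|$ for $j<n$, and likewise for $V$. Since $e_1^\top U=e_1^\top V$, subtracting first rows bounds $\|\mathcal O(B)(U-V)D_\tau\|$, and we multiply by $\mathcal O(B)^{-1}$.

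Finally, the rows $e_1^\top U_0J^j$ with $j<n$ form the invertible matrix $\mathcal O(A_{U_0})U_0$. So $\Gamma\mapsto e_1^\top U_0\Gamma$ is a linear bijection from the polynomials in $J$ to the row vectors. The first row of $U\Gamma$ thus determines $\Gamma$, and then $U$, smoothly. This proves (iv).
\end{proof}

We use the following consequence of the inequality of \citet{carbery}. If $q$ is a polynomial of degree $k\ge1$ and $\gamma$ is a nondegenerate Gaussian vector, then there is a constant $C$, depending on $q$ and the law of $\gamma$, such that
\begin{equation}\label{eq:cw}
\Pr(|q(\gamma)|\le u)\le Cu^{1/k}\qquad\text{for all }u>0 .
\end{equation}

\begin{lemma}\label{lem:cov}
Uniformly over $U,V$ in a compact set of invertible matrices and over $1\le t\le T$,
\[
c(t/T)^{2n}I\preceq\Sigma_t(U)\preceq CI,\qquad\Sigma_t(U)\preceq(1+C\|U-V\|)\Sigma_t(V).
\]
Moreover, for every nonzero polynomial $q$ there is a fixed power $\Lambda$ of $\log T$ such that, for $t\ge T/(2\log T)$, the event $\{\|g_t\|\le\Lambda,\ |q(g_t)|\ge1/\Lambda\}$ has probability $1-O(1/\log T)$.
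\end{lemma}

\begin{proof}
We have $D\Sigma_t(U)D=\sum_{k<t}J^k(U^\top U)^{-1}(J^k)^\top$. This proves the comparison between $U$ and $V$, and reduces the other bounds to $U=I$. After a unitary change of basis commuting with $D$, the matrix $J$ is a direct sum of blocks $\lambda(I+S)$, where $S$ is the shift of size $p=m_\lambda$. The factor $\lambda$ cancels in the sum.

The $(i,j)$ entry of $(I+S)^k$ is $\binom{k}{j-i}$. Multiply $\sum_{k<t}(I+S)^k(I+S^\top)^k$ on both sides by $\diag(t^{-(p-i+1/2)})$. By Riemann sums, the result converges as $t\to\infty$ to the Gram matrix of the functions $u^{p-i}/(p-i)!$ in $L^2[0,1]$. This limit and all terms of the sequence are positive definite, so the terms lie between $cI$ and $CI$. Replacing the normalization at $t$ by that at $T$ gives the stated bounds.

For $t\ge T/(2\log T)$, these bounds show that the law of $g_t$ is at most $C(\log T)^{n^2}$ times $\sfN(0,CI)$. The last claim follows from Gaussian tails and \eqref{eq:cw}.
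\end{proof}

\begin{lemma}\label{lem:list}
Fix $k\ge1$ and $s\ge0$, and assign to each context a list of at most $k$ predictions $f_i$. Suppose that for $T/\log T\le t<T$ there is an event $\mathcal E_t$ of probability $1-O(1/\log T)$ with $\E[1_{\mathcal E_t}\min_i\|f_i-AX_t\|^2]\le CT^{2s}$. Then the uniform mixture of $\sfN(0,T^{2n}I)$ and the laws $\sfN(f_i,T^{2s}I)$ has risk at most $ns\log T+O(1)$.
\end{lemma}

\begin{proof}
The divergence to the mixture exceeds the divergence to any component by at most $\log(k+1)$. Also,
\begin{equation}\label{eq:gauss}
\KL\big(\sfN(x,I)\,\|\,\sfN(y,T^{2s}I)\big)\le ns\log T+\tfrac12T^{-2s}\|x-y\|^2 .
\end{equation}
On $\mathcal E_t$ use the best $f_i$. Off $\mathcal E_t$, and for $t<T/\log T$, use $\sfN(0,T^{2n}I)$, which costs at most $n^2\log T+T^{-2n}\|AX_t\|^2$. The first of these terms is paid on an expected fraction $O(1/\log T)$ of the steps. The second has bounded mean by Lemma~\ref{lem:cov}.
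\end{proof}

\begin{lemma}\label{lem:cover}
Fix $M\ge1$, and let $\Omega$ be diagonal with entries in $[1,T^{n+1}]$. There is a set of at most $C(\det\Omega)^n\log T$ real matrices such that, whenever $\|B\|,\|L\|,\|L^{-1}\|\le M$, some member $\hat B$ satisfies $\|(\hat B-B)L\Omega\|\le C$.
\end{lemma}

\begin{proof}
Draw $\lceil C_1(\det\Omega)^n\log T\rceil$ matrices independently and uniformly from the ball of radius $2M$. For a fixed pair $(B,L)$, the set $\{B+E\Omega^{-1}L^{-1}:\|E\|\le1\}$ lies in this ball and has volume at least $c(\det\Omega)^{-n}$. It is missed with probability at most $T^{-cC_1}$. The allowed pairs have a $T^{-n-1}$-net of polynomial size, so for large $C_1$ some draw meets the sets of all pairs in the net. Moving a pair to the nearest point of the net changes $(\hat B-B)L\Omega$ by $O(1)$.
\end{proof}

\end{document}
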